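\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\osc}{osc}

\title{\bf Hoeffding's inequality for non-reversible Markov chains on planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral gap form of Hoeffding's inequality for a continuous-time Markov chain (CTMC) depends on the $Q$-matrix only through its symmetrization. It therefore cannot tell how much is gained by giving up reversibility. We prove a sharp limit on this gain for chains with a planar transition graph. Let $H(Q)$ be the best constant in
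\[
\mathbb P_\pi\left(\frac1t\int_0^t g(X_s)\,\mathrm ds-\pi(g)\ge\varepsilon\right)\le\exp\left\{-\frac{t\varepsilon^2}{H(Q)(b-a)^2}\right\},\qquad g:E\to[a,b].
\]
If the chain is planar, has jump rates $q(x)$, and $\max_x\pi(x)\le1/2$, then
\[
H(Q)\ge c\Big(\sum_x\big(\pi(x)q(x)\big)^3\Big)^{-1/3}
\]
for an absolute constant $c>0$. In particular, a planar chain with $N$ equally likely states and rates at most one has Hoeffding constant, relaxation time and mixing time at least $cN^{2/3}$. The exponent is optimal for the first two quantities, whereas the planar separator theorem gives only $1/2$. We also show that, among all chains whose symmetrization is the simple random walk on $\{1,\dots,n\}^d$, the best Hoeffding constant has order $n^2$ for $d=1$, $n^{4/3}$ for $d=2$, and $n$ for $d\ge3$. The main tools are a tiling built from a harmonic function and a monotone coupling along its level lines.
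\end{abstract}

\section{Introduction}

For independent random variables $X_0,X_1,\dots$ with a common law on $[a,b]$, Hoeffding \cite{Hoe} proved that
\[
\mathbb P\left(\frac1n\sum_{i=0}^{n-1}X_i-\mathbb E[X_0]\ge\varepsilon\right)\le\exp\left\{-\frac{2n\varepsilon^2}{(b-a)^2}\right\}.
\]
For a Markov chain, the sample size is replaced by the running time divided by a constant that depends on the chain. This constant is the time needed to produce one effectively independent sample, and so measures the cost of a Markov chain Monte Carlo algorithm.

Most estimates of this constant use the spectral gap. Following Gillman \cite{Gil} and Lezaud \cite{Lez}, sharp bounds in discrete time were obtained by Le\'on and Perron \cite{LP} and by Fan et al.\ \cite{FJS}. For CTMCs, Liu, Liu and Zhou \cite{LLZ} bounded the constant by $1/\lambda(\bar Q)$, where $\lambda(\bar Q)$ is the spectral gap of the symmetrized $Q$-matrix; see also Guillin et al.\ \cite{GLWY}. Their bound is the same for all chains with the same symmetrization. Huang and Li \cite{HL} and Zhu \cite{Zhu} used instead the singular value gap of Chatterjee \cite{Cha}, which does distinguish between such chains. This raises the question studied here: given $\bar Q$, how small can the constant be made by choosing $Q$?

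Much is known when the state space may be enlarged. Diaconis et al.\ \cite{DHN} lifted the walk on a path of length $n$ so as to reduce its mixing time from order $n^2$ to order $n$. Chen et al.\ \cite{CLP} showed that lifting attains the conductance bound up to a logarithmic factor, and hence gains at most about a square root; see Eberle and L\"orler \cite{EL} for recent work on relaxation times. On a fixed state space the conductance bound still holds, but there may be other obstructions.

Planar graphs are a natural test. Consider a chain on such a graph with $N$ equally likely states and jump rates at most one. The separator theorem of Lipton and Tarjan \cite{LT} shows that its relaxation time is at least of order $N^{1/2}$. For reversible chains, the argument of Spielman and Teng \cite{ST} improves this to order $N$. As far as we know, no general bound better than $N^{1/2}$ was available without reversibility.

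We prove that the correct order is $N^{2/3}$, both for the relaxation time and for the Hoeffding constant. The result follows from a separator theorem in which the size of a cut is replaced by a non-reversible capacity. Together with explicit constructions, it answers the question above, up to constant factors, for the simple random walk on a box in every dimension.

The same scale has appeared in two special settings. Chatterjee \cite{Cha} found the relaxation time $n^{4/3}$ for certain translation-invariant walks on the two-dimensional torus. Bru\`e et al.\ \cite{BCM} proved the corresponding limit on enhanced dissipation for a fixed, sufficiently regular planar Hamiltonian flow. Our bound needs no symmetry or regularity, and its constant does not depend on the chain.

Section \ref{s2} states the results. Section \ref{s3} proves the planar lower bound, Section \ref{s4} constructs the optimal chains on boxes, and Section \ref{s5} extends the lower bound to jumps of bounded length.

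\section{Main Results}\label{s2}

Let $\{X_t,t\ge0\}$ be an irreducible, positive recurrent CTMC on a countable set $E$, with a regular $Q$-matrix $Q$ and invariant distribution $\pi$. Write $q(x)=-Q(x,x)$, and let $\tau_A$ be the hitting time of $A\subset E$, counting time zero. The symmetrization of $Q$ is
\[
\bar Q(x,y)=\frac12\left(Q(x,y)+\frac{\pi(y)Q(y,x)}{\pi(x)}\right).
\]
The \emph{transition graph} joins $x\ne y$ when $\bar Q(x,y)>0$. We call the chain \emph{planar} if every finite subgraph of this graph is planar.

\begin{definition}
The Hoeffding constant $H(Q)$ is the least $H\in(0,\infty]$ such that, for all $a<b$, all $g:E\to[a,b]$ and all $t,\varepsilon>0$,
\[
\mathbb P_\pi\left(\frac1t\int_0^t g(X_s)\,\mathrm ds-\pi(g)\ge\varepsilon\right)\le\exp\left\{-\frac{t\varepsilon^2}{H(b-a)^2}\right\}.
\]
\end{definition}

In this notation, the main theorem of \cite{LLZ} says that $H(Q)\le1/\lambda(\bar Q)$ when $\bar Q$ is regular.

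For $x\neq y$, define the stationary fluxes and their $\ell^3$-norm by
\[
w(x,y)=\pi(x)Q(x,y),\qquad w(x)=\pi(x)q(x),\qquad \|w\|_3=\Big(\sum_{x}w(x)^3\Big)^{1/3}.
\]
The \emph{capacity} of two disjoint sets is the stationary rate of passages from one to the other:
\begin{equation}\label{cap}
\cp(A,B)=\sum_{x\in A}\sum_{y\ne x}w(x,y)\,\mathbb P_y(\tau_B<\tau_A).
\end{equation}
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We make no attempt to optimize them.

\begin{theorem}\label{main}
Suppose that $X_t$ is planar, $\max_x\pi(x)\le1/2$ and $\|w\|_3<\infty$. Then there are disjoint finite sets $A,B\subset E$ with
\[
\pi(A)\ge\frac18,\qquad\pi(B)\ge2^{-11},\qquad\cp(A,B)\le C\|w\|_3 .
\]
Consequently,
\[
H(Q)\ge\frac{c}{\|w\|_3}.
\]
\end{theorem}

\begin{remark}
No bound on the degrees and no lower bound on the rates is assumed. The transition graph, $\pi$ and $q$ are determined by $\bar Q$, so the lower bound is common to all chains with a given symmetrization. Some restriction on $\max_x\pi(x)$ is necessary, as a two-state chain with one very rare state shows.
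\end{remark}

When $E$ is finite, let $t_{\rm mix}$ be the first time at which the total variation distance to $\pi$ is at most $1/4$ from every state. Let
\[
\gamma(Q)=\inf\big\{\|Qf\|_{\pi,2}:\ \pi(f)=0,\ \|f\|_{\pi,2}=1\big\}
\]
be the singular value gap, where $\|f\|_{\pi,2}^2=\pi(f^2)$. Following \cite{Cha}, we call $1/\gamma(Q)$ the relaxation time. The argument of Huang and Li \cite{HL}, recalled in Subsection \ref{s33}, gives
\begin{equation}\label{HL}
H(Q)\le4/\gamma(Q).
\end{equation}

\begin{corollary}\label{cor}
If $X_t$ is planar, $\pi$ is uniform on $N\ge2$ states and $q\le1$, then
\[
\min\big\{H(Q),\ 1/\gamma(Q),\ t_{\rm mix}\big\}\ge cN^{2/3}.
\]
\end{corollary}

\begin{example}[A rotating cylinder]
On the planar graph $\mathbb Z_{k^2}\times\{1,\dots,k\}$, $k\ge2$, let the first coordinate increase by one at rate $1/2$. Let the second coordinate move to each of its neighbours at rate $1/4$.
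\end{example}

Here $N=k^3$, and $Q$ is a normal matrix with eigenvalues
\[
\tfrac12\big(e^{2\pi\mathrm ij/k^2}-1\big)-\tfrac12\big(1-\cos(\pi l/k)\big),\qquad0\le j<k^2,\quad0\le l<k .
\]
Thus $\gamma(Q)\ge ck^{-2}$, and (\ref{HL}) shows that the exponent $2/3$ is optimal for $H(Q)$ and $1/\gamma(Q)$.

Our second theorem determines the best chain with a prescribed symmetrization. Let $\Delta$ be the $Q$-matrix on $\{1,\dots,n\}^d$ with rate one between nearest neighbours.

\begin{theorem}\label{box}
For $n\ge2$, and up to factors depending only on $d$,
\[
\inf_{Q:\,\bar Q=\Delta}H(Q)\ \asymp\ \inf_{Q:\,\bar Q=\Delta}\frac1{\gamma(Q)}\ \asymp\
\begin{cases}n^2,&d=1,\\ n^{4/3},&d=2,\\ n,&d\ge3.\end{cases}
\]
\end{theorem}

\begin{remark}
In every dimension, the spectral gap gives an upper bound of order $n^2$, and conductance gives a lower bound of order $n$. Theorem \ref{box} shows that the conductance bound is attained without lifting exactly when $d\ge3$, and that neither bound is correct when $d=2$.
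\end{remark}

\section{Proof of Theorem \ref{main}}\label{s3}

A \emph{network} is a finite, strongly connected directed graph without loops, with positive arc weights satisfying
\[
\sum_yw(x,y)=\sum_yw(y,x)=:w(x).
\]
Its jump chain $Y_k$ moves from $x$ to $y$ with probability $w(x,y)/w(x)$. Capacity is defined by (\ref{cap}), and is zero if either set is empty.

A \emph{circulation} is a real function on the arcs whose inflow equals its outflow at every vertex. If the graph is drawn in the plane without crossings, every circulation $J$ has a \emph{stream function}. This is a function $\psi$ on the faces, unique up to a constant, such that
\[
J(e)=\psi(\text{face left of }e)-\psi(\text{face right of }e).
\]
Conversely, every function on the faces defines a circulation in this way. The stream function of a network is that of $w$. We write $\osc\psi=\max\psi-\min\psi$.

The proof balances two estimates. If the states are spread over a range $M$ of values of $\psi$, the chain crosses this range at rate $O(\|w\|_3^3/M^2)$. If they lie within such a range, we find two large sets with capacity $O(M)$. The two bounds agree at $M=\|w\|_3$.

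The second estimate is the main difficulty. Subsection \ref{s31} establishes it for networks with two exits at each vertex. Subsection \ref{s32} reduces general planar networks to these and proves the first estimate. Subsection \ref{s33} returns to CTMCs.

We need some standard facts about capacities; see Gaudilli\`ere and Landim \cite{GL} for background. Put $Lf(x)=\sum_yw(x,y)(f(y)-f(x))$. Its adjoint $L^*$ for the counting inner product is the same operator for the reversed network. Let $h(x)=\mathbb P_x(\tau_A<\tau_B)$, and let $h^*$ be the corresponding function for the reversed network.

\begin{lemma}\label{caplem}
Let $A,B$ be disjoint nonempty sets in a network.
\begin{enumerate}
\item[(i)] If $\phi=1$ on $A$ and $\phi=0$ on $B$, then $\cp(A,B)=\langle\phi,-Lh\rangle=\langle h^*,-L\phi\rangle$. Moreover,
\[
2\cp(A,B)=\sum_{x,y}w(x,y)(h(x)-h(y))^2=\sum_{x,y}w(x,y)(h^*(x)-h^*(y))^2 .
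\]
\item[(ii)] Capacity is symmetric and increasing in both sets. Adding a vertex $x$ to either set increases it by at most $w(x)$.
\item[(iii)] If $\rho\ge0$ and $\mathbb E_x\sum_{k<\tau_B}\rho(Y_k)\ge1$ for all $x\in A$, then $\cp(A,B)\le\sum_xw(x)\rho(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $-Lh$ vanishes outside $A\cup B$, is nonnegative on $A$, and has sum $\cp(A,B)$ over $A$. This gives the first identity. The same holds for the reversed network, and $\langle h^*,-Lh\rangle=\langle h,-L^*h^*\rangle$ shows that the two capacities agree. This gives the second identity. Taking $\phi=h$ and $\phi=h^*$ completes (i).

Symmetry follows by replacing $h$ with $1-h$. Monotonicity in $B$, and the bound for adding a vertex to $A$, follow from (\ref{cap}). This proves (ii).

For (iii), let $u(x)$ denote the expectation. Then $u=0$ on $B$ and $-Lu=w\rho$ outside $B$, so
\[
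\sum_xw(x)\rho(x)\ge\langle h^*,-Lu\rangle=\sum_{x\in A}(-L^*h^*)(x)\,u(x)\ge\cp(A,B).\qedhere
\]
\end{proof}

\subsection{Binary networks}\label{s31}

Call a plane network \emph{binary} if it has the following two properties. Two vertices $o_0,o_1$, called the poles, lie on a common face and have one outgoing arc each. Every other vertex has exactly two outgoing arcs, which lead to different vertices and are consecutive in the cyclic order around it. Put
\[
f(x)=\mathbb P_x(\tau_{o_1}<\tau_{o_0}),
\]
and call the network \emph{generic} if $f$ is injective and takes rational values.

\begin{proposition}\label{ann}
Consider a generic binary network with stream function $\psi$. There is an injective map $z$ from the vertices other than the poles to $\mathbb R^2$ with the following property. If $z_0\in\mathbb R^2$, $r>0$, and $A,B$ are sets of such vertices with
\[
\|z-z_0\|_\infty\le r\ \text{ on }A,\qquad\|z-z_0\|_\infty>8r\ \text{ on }B,
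\]
then $\cp(A,B)\le4\cdot10^5\osc\psi$.
\end{proposition}

Throughout this subsection we scale the weights so that $\osc\psi=1$, and take $\psi=0$ on the common face of the poles. Then $|\psi|\le1$, and every arc has weight at most one.

A vertex $x$ that is not a pole has successors $x_-$ and $x_+$ with $f(x_-)<f(x)<f(x_+)$. Put $R_x=(f(x_-),f(x_+))$. For $x=o_0$, call its successor $x_+$ and put $R_x=(-\infty,f(x_+))$. For $x=o_1$, call its successor $x_-$ and put $R_x=(f(x_-),\infty)$.

The next lemma is a version of Kenyon's tiling of a planar Markov chain \cite{Ken}, which extends the squared rectangles of \cite{BSST}; see also \cite{KS}. What matters here is that the sides of the tiles have slopes bounded by the stream function.

\begin{lemma}\label{tile}
There are $W>0$ and closed intervals $I_x(s)$, $s\in\overline{R_x}$, with the following properties.
\begin{enumerate}
\item[(i)] If $(x,y)$ is an arc and $s$ lies between $f(x)$ and $f(y)$, then $|I_x(s)|=w(x,y)|f(y)-s|$. Also, $I_{o_0}(s)=[0,W]$ for $s\le0$, and $I_{o_1}(s)=[0,W]$ for $s\ge1$.
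\item[(ii)] The endpoints of $I_x(s)$ are $1$-Lipschitz in $s$.
\item[(iii)] For every $s$, the intervals $I_x(s)$ with $s\in R_x$ have disjoint interiors and union $[0,W]$.
\item[(iv)] For every arc $(x,y)$, the single point $I_x(f(y))$ belongs to $I_y(f(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J(x,y)=w(x,y)f(y)$. Since $Lf=0$ away from the poles, $J$ is balanced there. It has a source of some strength $W>0$ at $o_0$, and hence a sink of strength $W$ at $o_1$. Draw an auxiliary arc from $o_1$ to $o_0$ in their common face, and give it $J=W$ and $w=0$. Then $J$ is a circulation. Let $\Theta$ be its stream function, equal to zero on the right of the auxiliary arc. For each face $F$, put
\[
\theta_F(s)=\Theta(F)-s\psi(F).
\]
For each original arc $(x,y)$,
\begin{equation}\label{side}
\theta_{\rm left}(s)-\theta_{\rm right}(s)=w(x,y)(f(y)-s).
\end{equation}
For $s$ between $f(x)$ and $f(y)$, let $I_x(s)$ have endpoints $\theta_{\rm left}(s)$ and $\theta_{\rm right}(s)$.

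Suppose that $x$ is not a pole. By (\ref{side}), $\theta_F(f(x))$ does not change across an arc entering $x$. Since the entering arcs are consecutive, all faces bordering them share one value $p(x)$. Each outgoing arc separates one of these faces from the face between the two outgoing arcs. Thus the two definitions of $I_x(f(x))$ agree, and $p(x)$ is an endpoint of this interval. This proves (iv) for arcs that do not end at a pole.

Now let $s\in(0,1)$ not be a value of $f$. Following successors upwards shows that $\{f>s\}$ is connected as an undirected graph. The same holds for $\{f<s\}$. By planar duality, the arcs between these sets, including the auxiliary arc, are crossed once each by a cycle of the dual graph. Traverse this cycle with $\{f>s\}$ on the right. It crosses upward arcs from their right to their left, and downward arcs from their left to their right. By (\ref{side}), $\theta_F(s)$ increases by $|I_x(s)|$ at each original arc $(x,y)$. At the auxiliary arc it drops from $W$ to $0$. This proves (iii) for such $s$.

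By continuity, (iii) holds on all of $[0,1]$, and $I_{o_0}(0)=I_{o_1}(1)=[0,W]$. Extending these two intervals constantly gives (i), (iii) and (iv) in the remaining cases. Finally, (ii) follows from $|\psi|\le1$.
\end{proof}

We next realize the jump chain as a process driven by a simple random walk. Choose $\delta>0$ such that all values of $f$ lie in $\delta\mathbb Z$; it can be taken arbitrarily small. For $s\in\delta\mathbb Z$, let
\[
\Omega_s=\{(x,s):s\in R_x\}.
\]
We call $\xi=(x,s)$ a \emph{cell} of $x$ at level $s$, and write $I(\xi)=I_x(s)$. The set $\Omega_s$ is ordered from left to right by these intervals. For $P\subset\Omega_s$, let $|P|$ be the total length of its intervals. Define $\Phi_\pm:\Omega_s\to\Omega_{s\pm\delta}$ by
\[
\Phi_\pm(x,s)=\begin{cases}(x,s\pm\delta),&s\pm\delta\in R_x,\\(x_\pm,s\pm\delta),&s\pm\delta=f(x_\pm).\end{cases}
\]
Let $\omega_1,\omega_2,\dots$ be independent fair signs, and put $Z_k=\Phi_{\omega_k}(Z_{k-1})$.

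The process $Z$ enters a vertex $x$ at the cell $(x,f(x))$, and stays in cells of $x$ until its level leaves $R_x$. By the gambler's ruin formula and $Lf(x)=0$, it then enters $x_\pm$ with probability $w(x,x_\pm)/w(x)$. From a pole it reaches the unique successor almost surely. Hence the successive vertices of $Z$ form the jump chain $Y$. The Green function of simple random walk on an interval or half-line shows that one passage through $x$ visits level $s$, on average,
\begin{equation}\label{green}
G_x(s)=\frac{2|I_x(s)|}{\delta\,w(x)}
\end{equation}
times.

\begin{lemma}\label{mono}
The maps $\Phi_\pm$ are nondecreasing. For each initial segment $P$ of $\Omega_s$, the preimages $\Phi_\pm^{-1}P$ are initial segments, and there is $\eta(P)\in[-1,1]$ such that
\[
|\Phi_\pm^{-1}P|=|P|\pm\delta\,\eta(P).
\]
\end{lemma}

\begin{proof}
For $\xi=(x,s)$, put $J_\pm(\xi)=I_x(s\pm\delta)$. By Lemma \ref{tile}, $J_\pm(\xi)\subset I(\Phi_\pm\xi)$, and the endpoints of $J_\pm(\xi)$ are within $\delta$ of those of $I(\xi)$.

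Let $\xi<\xi'$. Their intervals keep their order between two consecutive levels, so $\max J_+(\xi)\le\min J_+(\xi')$. If $\Phi_+\xi>\Phi_+\xi'$, this forces $J_+(\xi)$ and $J_+(\xi')$ to be the same single point. Both cells then move to the unique vertex with $f=s+\delta$, so $\Phi_+\xi=\Phi_+\xi'$, a contradiction. The same proof applies to $\Phi_-$.

It follows that $P'=\Phi_\pm^{-1}P$ is an initial segment. If it has a last cell $\xi$, then $J_\pm(\xi)\subset[0,|P|]$, so $|P'|\le|P|+\delta$. The first cell outside $P'$ similarly gives $|P'|\ge|P|-\delta$. If either cell does not exist, the corresponding inequality is trivial.

It remains to show that $|\Phi_+^{-1}P|+|\Phi_-^{-1}P|=2|P|$. By additivity, it suffices to check this for a single cell $(x,s)$. If $s\ne f(x)$, it holds because $|I_x(\cdot)|$ is affine on $[s-\delta,s+\delta]$. If $s=f(x)$, the cells of $x$ contribute $2|I_x(s)|-\delta w(x)$. Each arc $(y,x)$ contributes one further cell, of length $\delta w(y,x)$. These lengths sum to $\delta w(x)$.
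\end{proof}

The preimages of an initial segment form a Siegmund dual \cite{Sie} of $Z$, and their length is a martingale, as for the evolving sets of Morris and Peres \cite{MP}. Because its increments are bounded by $\delta$, it controls the motion of $Z$ along the levels.

\begin{lemma}\label{disp}
For every starting cell $\xi$, every $n\ge1$ and every $r>0$,
\[
\mathbb P_\xi\big(\operatorname{dist}(I(Z_k),I(\xi))\ge r\text{ for some }k\le n\big)\le\frac{10\,\delta\sqrt n}{r}.
\]
\end{lemma}

\begin{proof}
We bound displacement to the right; the other direction is symmetric. Put $t=\max I(\xi)+r$. We may assume $t\le W$. Let $S_k=\omega_1+\dots+\omega_k$, which determines the level of $Z_k$. Let $\Pi_k$ be the set of cells at that level whose left endpoint is less than $t$. It is an initial segment with $|\Pi_k|\ge t$. Define backwards
\[
P_n=\Pi_n,\qquad P_{k-1}=\Pi_{k-1}\cap\Phi_{\omega_k}^{-1}P_k .
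\]
These are initial segments. If $|P_0|\ge t-r$, then $\xi\in P_0$, and therefore $Z_k\in\Pi_k$ for all $k\le n$.

Write $\eta_k=\eta(P_k)$. Lemma \ref{mono} gives $|P_{k-1}|\ge\min\{t,|P_k|+\delta\eta_k\omega_k\}$, and hence
\begin{equation}\label{back}
|P_0|\ge t-\delta\max_{j\le n}\Big|\sum_{k=1}^j\eta_k\omega_k\Big|.
\end{equation}
The $\sigma$-fields $\mathcal G_k=\sigma(S_k,\omega_{k+1},\dots,\omega_n)$ decrease in $k$, and $\eta_k$ is $\mathcal G_k$-measurable. By exchangeability, $\mathbb E[\omega_k\mid\mathcal G_k]=S_k/k$. Thus
\[
N_j=\sum_{k=j+1}^n\eta_k\Big(\omega_k-\frac{S_k}k\Big),\qquad j=n,n-1,\dots,0,
\]
is a martingale, with $\mathbb EN_0^2\le n$. By Doob's $L^2$ inequality, the maximum in (\ref{back}) has expectation at most
\[
\mathbb E|N_0|+\mathbb E\max_j|N_j|+\sum_{k=1}^n\frac{\mathbb E|S_k|}k\le\sqrt n+2\sqrt n+2\sqrt n .
\]
Markov's inequality now gives $\mathbb P(|P_0|<t-r)\le5\delta\sqrt n/r$.
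\end{proof}

\begin{proof}[Proof of Proposition \ref{ann}]
Put $z(x)=(f(x),p(x))$, where $p(x)\in I_x(f(x))$ is the point in the proof of Lemma \ref{tile}. Translate both coordinates so that $z_0=0$.

Let $D$ be the set of vertices $x$ such that, for some $|s|\le2r$, the interval $I_x(s)$ meets $[-5r,5r]$ and has length greater than $3r$. Lengths and endpoints are $1$-Lipschitz. Hence, for $x\in D$, the interval $I_x(0)$ exists, meets $[-7r,7r]$ and has length greater than $r$. Lemma \ref{tile}(iii) gives $|D|\le16$, so $\sum_{x\in D}w(x)\le32$.

Let $\mathcal R$ be the set of cells with level in $[-2r,2r]$ and interval contained in $[-8r,8r]$. Choose $\delta\le r$ so small that $n=\lfloor r^2/(900\delta^2)\rfloor$ is at least $r^2/(1000\delta^2)$. There are at most $5r/\delta$ levels in $[-2r,2r]$, so
\begin{equation}\label{vol}
\sum_{\xi\in\mathcal R}|I(\xi)|\le80r^2/\delta .
\end{equation}

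Start $Z$ at $(x,f(x))$, where $x\in A\setminus D$. Its level lies in $[-r,r]$, and its interval lies in $[-4r,4r]$. Consider the event that $Z_0,\dots,Z_n$ all have levels in $[-2r,2r]$ and intervals meeting $[-5r,5r]$. By Kolmogorov's inequality and Lemma \ref{disp}, its probability is at least $1-1/900-1/3>1/2$.

On this event, each of these cells either belongs to a vertex of $D$ or lies in $\mathcal R$. Since $(y,f(y))\notin\mathcal R$ for $y\in B$, no vertex of $B\setminus D$ has been entered. So, before entering $B\setminus D$, the process either visits $D$ or spends at least $n$ steps in $\mathcal R$. By the strong Markov property, Lemma \ref{caplem}(iii) applies to $A\setminus D$ and $B\setminus D$ with
\[
\rho(y)=2\cdot\mathbf 1_D(y)+\frac2n\sum_{s:\,(y,s)\in\mathcal R}G_y(s).
\]
Using (\ref{green}) and (\ref{vol}), we obtain
\[
\cp(A\setminus D,B\setminus D)\le64+\frac{320r^2}{n\delta^2}\le320064 .
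\]
By Lemma \ref{caplem}(ii), restoring the vertices of $D$ adds at most $32$.
\end{proof}

\subsection{General planar networks}\label{s32}

\begin{theorem}\label{finite}
Let $\mu$ be a probability measure on the vertices of a planar network, with $\max_x\mu(x)\le3/4$. Then there are disjoint sets $A,B$ such that
\[
\mu(A)\ge1/4,\qquad\mu(B)\ge2^{-10},\qquad\cp(A,B)\le C\|w\|_3 .
\]
\end{theorem}

Put $M=\|w\|_3$, so that $w(x)\le M$ for every $x$. If some $\mu(x)\ge2^{-10}$, take $B=\{x\}$ and let $A$ be its complement. We therefore assume that all atoms are smaller than $2^{-10}$.

Complete the underlying graph to a simple plane triangulation $G$ on the same vertices; it is $2$-connected. We may assume that both directions of every edge of $G$ have positive weight. Indeed, we can add a small constant to all these weights and let it tend to zero. Capacities are continuous in this limit, and there are only finitely many pairs $A,B$.

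Draw each edge as two parallel arcs enclosing a narrow face, which lies to the left of both arcs. Let $\psi$ be the stream function of this drawing. In one turn around a vertex $x$, it increases by a total of $w(x)$ and decreases by the same amount. Its values on the faces at $x$ thus differ by at most $w(x)$. Choose one of these values and call it $\psi(x)$.

\begin{lemma}\label{height}
If $|\psi(x)-\psi(y)|\ge M$ for all $x\in A$ and $y\in B$, then $\cp(A,B)\le2M$.
\end{lemma}

\begin{proof}
Assume both sets are nonempty, and let $F(t)=\min\{1,\operatorname{dist}(t,\psi(B))/M\}$. For each arc $(x,y)$, put
\[
J(x,y)=\int_{\psi(\rm right)}^{\psi(\rm left)}F(t)\,\mathrm dt .
\]
This comes from a function on the faces, so it is a circulation. Hence $\sum J(x,y)(h(x)-h(y))=0$. The range of integration has length $w(x,y)$ and lies within $w(x)$ of $\psi(x)$, so
\[
|w(x,y)F(\psi(x))-J(x,y)|\le w(x,y)w(x)/M .
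\]
Apply Lemma \ref{caplem}(i) with $\phi(x)=F(\psi(x))$, and then the Cauchy--Schwarz inequality:
\[
\cp(A,B)\le\frac1M\sum_{x,y}w(x,y)w(x)|h(x)-h(y)|\le\frac1M\Big(\sum_xw(x)^3\Big)^{1/2}\big(2\cp(A,B)\big)^{1/2}.
\]
Since $\sum_xw(x)^3=M^3$, the claim follows.
\end{proof}

\begin{lemma}\label{band}
Let $v$ be a network on the same drawing, with $v(x)\le M$ for all $x$, whose stream function has oscillation at most $8M$. Let $\nu$ be a probability measure with all atoms smaller than $2^{-9}$. Then there are disjoint sets $A,B$ with $\nu(A)\ge1/2$, $\nu(B)\ge2^{-9}$ and $\cp_v(A,B)\le CM$.
\end{lemma}

\begin{proof}
\emph{Step 1: replacing vertices by rings.} Replace each vertex $x$ by a small counterclockwise ring. It has one vertex $[x,y]$ for each neighbour $y$ of $x$. Let $y^x$ be the neighbour of $x$ that follows $y$ counterclockwise. From $[x,y]$ there is a \emph{ring arc} to $[x,y^x]$ and an \emph{exit arc} to $[y,x^y]$, which follows the old arc $(x,y)$.

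The resulting graph is plane. At each vertex the cyclic order is: entering ring arc, entering exit arc, outgoing exit arc, outgoing ring arc. Its faces are the old faces and the discs inside the rings. Keep the stream function of $v$ on the old faces, and give every disc the maximum of that function plus $M$. This defines a network $v'$ whose stream function has oscillation at most $9M$. The exit arc from $[x,y]$ has weight $v(x,y)$, and every ring arc has weight at least $M$.

\emph{Step 2: comparing capacities.} Choose one vertex $\hat x$ on each ring. For disjoint nonempty sets $A,B$ of old vertices, write $\kappa=\cp_v(A,B)$ and $\kappa'=\cp_{v'}(\hat A,\hat B)$. We claim that
\begin{equation}\label{ring}
\kappa\le6\kappa'.
\end{equation}
Let $h$ be the potential of $(A,B)$ in $v$, and let $\phi$ be the potential of $(\hat A,\hat B)$ in the reversal of $v'$. Extend $h$ to be constant on each ring. Lemma \ref{caplem}(i), applied in both networks, gives
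\begin{equation}\label{diff}
\kappa-\kappa'=\sum_{x,y}v(x,y)\big(\phi(\hat x)-\phi([x,y])\big)\big(h(x)-h(y)\big).
\end{equation}
At every ring vertex $[x,y^x]$ other than $\hat x$, the function $\phi$ is the weighted average of its values at the two predecessors. Therefore
\[
M\big|\phi([x,y^x])-\phi([x,y])\big|\le v(y,x)\big|\phi([x,y^x])-\phi([y,x])\big|.
\]
Sum around the ring, omitting the arc that enters $\hat x$. The oscillation of $\phi$ on the ring is then at most $(v(x)e_x)^{1/2}/M$, where
\[
e_x=\sum_yv(y,x)\big(\phi([x,y^x])-\phi([y,x])\big)^2,\qquad\sum_xe_x\le2\kappa' .
\]
Insert this in (\ref{diff}). The Cauchy--Schwarz inequality and $v(x)\le M$ yield
\[
\kappa-\kappa'\le\sum_xe_x^{1/2}\Big(\sum_yv(x,y)(h(x)-h(y))^2\Big)^{1/2}\le2\sqrt{\kappa\kappa'},
\]
which implies (\ref{ring}).

\emph{Step 3: making the network generic.} Fix an edge of $G$. Its narrow face now has two ring arcs on its boundary, from different rings. Subdivide them by new vertices $o_0$ and $o_1$. This leaves the capacities in (\ref{ring}) unchanged and makes $v'$ binary.

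For any distinct vertices $u,u''$, there is a directed path from $u$ to a pole that avoids $u''$. This is trivial if $u$ is a pole. Otherwise, let $u''$ lie on the ring of $x$. If $u$ also lies on that ring, first take its exit arc. The other rings form a strongly connected graph, because $G-x$ is connected, and they contain a pole.

By Menger's theorem, any two distinct vertices $u,u'$ are therefore joined to the two poles by disjoint directed paths. The difference $f(u)-f(u')$ is a rational function of the transition probabilities at the vertices with two exits. It is not identically zero, since its absolute value tends to one as the probabilities along those paths tend to one. So arbitrarily small changes to rational transition probabilities make $f$ injective and rational.

The stationary fluxes of the changed chain, with the same total weight, form a generic binary network. Its weights, stream function and capacities converge to those of $v'$ as the change tends to zero. As there are finitely many pairs of sets, it suffices to find $A,B$ of the required masses with $\cp(\hat A,\hat B)\le CM$ in each of these generic networks.

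\emph{Step 4: choosing a scale.} We use a covering argument in the spirit of Korevaar \cite{Kor}. Place mass $\nu(x)$ at the point $z(\hat x)$ given by Proposition \ref{ann}. The points are distinct, and each has mass less than $2^{-9}$. Hence there is a dyadic number $r$ such that some closed square of side $2r$ has mass at least $2^{-9}$, while no closed square of side $r$ does.

Let $B$ correspond to the points in the first square. Let $A$ correspond to the points outside the concentric square of side $16r$. That square is covered by $256$ squares of side $r$, so $\nu(A)\ge1/2$. Proposition \ref{ann} and the symmetry of capacity give $\cp(\hat A,\hat B)\le CM$. Together with (\ref{ring}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Add a constant to $\psi$ so that zero is a $\mu$-median of $\psi(x)$. Put $U=\{x:|\psi(x)|\le M\}$.

Suppose first that $\mu(U)<1/2$. Then one of $\{\psi>M\}$ and $\{\psi<-M\}$ has mass at least $1/4$. Take it as $A$, and take $B=\{\psi\le0\}$ or $B=\{\psi\ge0\}$, respectively. Lemma \ref{height} gives the result.

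Suppose now that $\mu(U)\ge1/2$. Let $T:\mathbb R\to(-4M,4M)$ be strictly increasing, $1$-Lipschitz, and equal to the identity on $[-3M,3M]$. The stream function $T\circ\psi$ defines a network $v$ with $0<v\le w$ on every arc. Moreover, $v=w$ on every arc leaving a vertex outside
\[
U'=\{x:|\psi(x)|>2M\}.
\]
Apply Lemma \ref{band} to $v$ and $\nu=\mu(\cdot\mid U)$, and intersect the resulting sets with $U$. We obtain $A,B\subset U$ with $\mu(A)\ge1/4$, $\mu(B)\ge2^{-10}$ and $\cp_v(A,B)\le CM$.

An excursion from $A$ to $B$ that avoids $U'$ has the same weight in both networks. Every other such excursion reaches $U'$ before returning to $A$. By Lemma \ref{height},
\[
\cp_w(A,B)\le\cp_v(A,B)+\cp_w(A,U')\le CM+2M.\qedhere
\]
\end{proof}

\subsection{Countable state CTMCs}\label{s33}

\begin{proof}[Proof of Theorem \ref{main}]
The jump chain is recurrent and has invariant measure $w(x)$. Fix a state $o$. Then $w(x,y)$ equals $w(o)$ times the expected number of steps from $x$ to $y$ in one excursion from $o$. Take finite sets $E_k\uparrow E$, and define $w_k$ by counting only excursions that stay in $E_k$. For large $k$, $w_k$ is a planar network on its support, and $w_k\uparrow w$.

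Fix a finite set $U$ with $\pi(U)\ge3/4$. For large $k$, Theorem \ref{finite} applies to $w_k$ and $\mu=\pi(\cdot\mid U)$. It gives $A,B\subset U$ with $\pi(A)\ge1/8$, $\pi(B)\ge2^{-11}$ and $\cp_{w_k}(A,B)\le C\|w\|_3$. Along a subsequence, these sets do not depend on $k$. Capacity is a sum over finite paths from $A$ to $B$, and the weight of each path converges. Fatou's lemma gives $\cp(A,B)\le C\|w\|_3$.

If $X_0\in A$ and $\tau_B\le t$, then some jump out of $A$ during $[0,t]$ is followed by a visit to $B$ before the next visit to $A$. Under $\mathbb P_\pi$, the expected number of such jumps is $t\cp(A,B)$. Hence
\begin{equation}\label{pass}
\mathbb P_\pi(X_0\in A,\ \tau_B\le t)\le t\cp(A,B).
\end{equation}
Take $t=\pi(A)/(2\cp(A,B))$, and use the definition of $H(Q)$ with $g=\mathbf 1_{E\setminus B}$ and $\varepsilon=\pi(B)$. Then
\[
\frac{\pi(A)}2\le\mathbb P_\pi(\tau_B>t)\le\exp\left\{-\frac{t\,\pi(B)^2}{H(Q)}\right\}.
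\]
It follows that
\begin{equation}\label{low}
H(Q)\ge\frac{\pi(A)\,\pi(B)^2}{2\log(2/\pi(A))}\cdot\frac1{\cp(A,B)},
\end{equation}
which completes the proof.
\end{proof}

Note that (\ref{pass}) and (\ref{low}) do not use planarity.

\begin{proof}[Proof of (\ref{HL}), after Huang and Li \cite{HL}]
Let $\pi(g)=0$, $b-a=1$ and $0<\theta\le\gamma/2$, where $\gamma=\gamma(Q)$. Put $u_t(x)=\mathbb E_x\exp\{\theta\int_0^tg(X_s)\,\mathrm ds\}$. Comparing the direct derivative in $t$ with the equation $\partial_tu_t=Qu_t+\theta gu_t$ shows that $|Qu_t|\le\theta u_t$. Thus $\sigma_t=\|u_t-\pi(u_t)\|_{\pi,2}$ satisfies
\[
\gamma\sigma_t\le\theta(\sigma_t+\pi(u_t)),\qquad\text{so that}\qquad\sigma_t\le2\theta\pi(u_t)/\gamma .
\]
Since $\|g\|_{\pi,2}\le1/2$, we get $\partial_t\pi(u_t)=\theta\pi(gu_t)\le\theta^2\pi(u_t)/\gamma$. Therefore $\pi(u_t)\le e^{t\theta^2/\gamma}$. For $\varepsilon\le1$, Markov's inequality with $\theta=\varepsilon\gamma/2$ gives the claim, and larger deviations are impossible.
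\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\|w\|_3\le N^{-2/3}$, so the first two bounds follow from Theorem \ref{main} and (\ref{HL}). At time $t=12\,t_{\rm mix}$, the distance to $\pi$ from every state is at most $2^{-12}$. Hence $\mathbb P_\pi(X_0\in A,X_t\in B)\ge2^{-15}$, and (\ref{pass}) gives the third bound.
\end{proof}

\section{Proof of Theorem \ref{box}}\label{s4}

In this section, $\lesssim$ and $\asymp$ hide factors depending only on $d$. By (\ref{HL}), we need lower bounds for $H(Q)$ and upper bounds for $1/\gamma(Q)$. If $\bar Q=\Delta$, then $\pi$ is uniform on $E=\{1,\dots,n\}^d$.

For $d=1$, the net flux across each edge vanishes, so $Q=\Delta$ and $\gamma(Q)\asymp n^{-2}$. The first and last quarters of the path have capacity of order $n^{-2}$, and (\ref{low}) gives the lower bound. For $d=2$, the lower bound follows from Theorem \ref{main}, since $\|w\|_3\le4n^{-4/3}$. For $d\ge3$, the set $\{x_1\le n/2\}$ and its complement have capacity $1/n$, and we use (\ref{low}) again.

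It remains to construct the chains for $d\ge2$. We may assume that $n$ is large, since otherwise $Q=\Delta$ suffices. Given disjoint oriented lattice cycles, let $x^+$ and $x^-$ be the successor and predecessor of a vertex $x$ on its cycle. Put $\Gamma f(x)=f(x^+)-f(x^-)$ on the cycles, and $\Gamma f(x)=0$ elsewhere. Then $\Gamma$ is antisymmetric, and $Q=\Delta+\Gamma$ is an irreducible $Q$-matrix with $\bar Q=\Delta$.

For $T\subset E$, write
\[
\|f\|_T^2=\sum_{x\in T}f(x)^2,\qquad V_T(f)=\min_{\alpha\in\mathbb R}\|f-\alpha\|_T^2,\qquad D_T(f)=\sum_{\{x,y\}\subset T,\ x\sim y}(f(x)-f(y))^2 .
\]
The Poincar\'e inequality gives $V_T(f)\lesssim L^2D_T(f)$ if $T$ is a box with sides $\lesssim L$.

Divide $\{1,\dots,n\}$ into $m$ intervals with lengths between $L=\lfloor n/m\rfloor\ge100$ and $2L$. Their products are called \emph{blocks}. The centre of a block is its midpoint, with coordinates rounded down. A \emph{pipe} of length $k$ is a cycle of $k\ge4$ distinct blocks, in which consecutive blocks share a side and all centres lie in a plane parallel to two coordinate axes.

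\begin{lemma}\label{pipe}
Every pipe $T$ of length $k$ contains disjoint oriented cycles with the following property. If $Q$ is built from these cycles and any others outside $T$, then, for all $f$,
\[
V_T(f)\lesssim k^2L^2\|Qf\|_T^2+(k^2+L^2)D_T(f).
\]
\end{lemma}

\begin{proof}
Let $\beta_1,\dots,\beta_k$ be the blocks, and put $\ell=\lfloor L/10\rfloor$. Joining consecutive centres gives a simple polygon. For $i\in\{1,\dots,\ell\}^{d-1}$, move all its sides inwards by $i_1$, and translate it by $(i_2,\dots,i_{d-1})$ in the directions normal to its plane. This gives disjoint lattice cycles, which we orient in the order of the blocks. Put
\[
\varphi(i)=\ell^{-1}\min_j\min\{i_j-1,\ \ell-i_j\},\qquad S=2\sum_i\varphi(i)\asymp L^{d-1}.
\]

Between distances $2\ell$ and $3\ell$ beyond the centre of $\beta_j$, in the direction of the next block, all these cycles are straight and parallel. Call this stretch the $j$th ramp. Given $j\ne j'$, define $\chi$ along each cycle as follows. It rises linearly from $0$ to $1$ on ramp $j$, stays at $1$ until ramp $j'$, falls linearly to $0$ there, and vanishes on the rest of the cycle.

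Let $\zeta=\varphi(i)\chi$ on cycle $i$, and $\zeta=0$ off the cycles. Since $\varphi$ vanishes on the outermost cycles, $\zeta$ changes by $O(1/L)$ across each edge, and only across edges inside $T$. Also $0\le\zeta\le1$, and
\[
\Gamma\zeta=S(\nu_j-\nu_{j'}).
\]
Here $\nu_j$ is a probability vector on $\beta_j$, independent of $j'$, with entries $\lesssim L^{-d}$.

For the counting inner product, $\langle\Gamma\zeta,f\rangle=\langle\zeta,\Delta f\rangle-\langle\zeta,Qf\rangle$. Summation by parts and the Cauchy--Schwarz inequality give
\[
|\nu_j(f)-\nu_{j'}(f)|\lesssim L^{1-d}(kL^d)^{1/2}\big(L^{-1}D_T(f)^{1/2}+\|Qf\|_T\big).
\]
The bound on the entries of $\nu_j$ gives $\|f-\nu_j(f)\|_{\beta_j}^2\lesssim V_{\beta_j}(f)\lesssim L^2D_{\beta_j}(f)$. Consequently,
\[
\|f-\nu_1(f)\|_T^2\lesssim L^2D_T(f)+kL^d\max_j|\nu_j(f)-\nu_1(f)|^2,
\]
and the lemma follows.
\end{proof}

We will choose disjoint pipes so that
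\begin{equation}\label{goal}
V_E(f)\lesssim L^4\|Qf\|_E^2+L^2D_E(f).
\end{equation}
Since $D_E(f)=\langle f,-Qf\rangle\le V_E(f)^{1/2}\|Qf\|_E$, this implies $1/\gamma(Q)\lesssim L^2$.

\emph{The case $d=2$.} Take an even $m\asymp n^{1/3}$. The $m\times m$ array of blocks has a Hamiltonian cycle, which we use as a single pipe. Its length is $m^2\asymp L\asymp n^{2/3}$. Lemma \ref{pipe} gives (\ref{goal}), and hence $1/\gamma(Q)\lesssim n^{4/3}$.

\emph{The case $d\ge3$.} Take $m\asymp\sqrt n$ divisible by $2d$, so that $L\asymp m$. Index the blocks by $\{0,\dots,m-1\}^d$, and group them into \emph{cubes} of $(2d)^d$ blocks.

For each direction $j\in\{1,\dots,d\}$ and each row of cubes in that direction, take the line of blocks in the row whose other indices are all congruent to $2j-2$ modulo $2d$. Increasing one of those indices by one gives an adjacent line. The two lines form a pipe of length $2m$. Pipes in different directions are disjoint, because their indices differ in any third direction. This is where $d\ge3$ is used.

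Let $F(\sigma)$ be the average of $f$ on the cube $\sigma$. The pipe $T$ of a row occupies a fraction $\gtrsim1$ of each cube in that row. Therefore
\[
L^d\min_\alpha\sum_{\sigma\in\text{row}}(F(\sigma)-\alpha)^2\lesssim V_T(f)+\sum_{\sigma\in\text{row}}V_\sigma(f).
\]
Sum over all rows and directions, and apply the Efron--Stein inequality to $F$ on the product array of cubes. This yields
\[
V_E(f)\lesssim\sum_TV_T(f)+\sum_\sigma V_\sigma(f).
\]
Lemma \ref{pipe} and the Poincar\'e inequality give (\ref{goal}). Hence $1/\gamma(Q)\lesssim n$, and Theorem \ref{box} is proved.\qed

\section{Extension to Jumps of Bounded Length}\label{s5}

On the square, the bound $n^{4/3}$ persists when jumps may cross, provided the symmetrized nearest-neighbour rates are bounded below.

\begin{corollary}
Fix $R\ge1$. Let $Q$ be a $Q$-matrix on $\{1,\dots,n\}^2$, $n\ge2$, with uniform invariant distribution. Suppose that $q\le R$, that all jumps have $\ell^1$-length at most $R$, and that $\bar Q(x,y)\ge1/R$ for nearest neighbours. Then $H(Q)\ge c_Rn^{4/3}$, where $c_R>0$ depends only on $R$.
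\end{corollary}

\begin{proof}
Route the flux of each jump $(x,y)$ along a shortest lattice path $x=x_0,x_1,\dots,x_k=y$. This gives a planar network $v$ with $\|v\|_3\le C_Rn^{-4/3}$. Let $A,B$ be given by Theorem \ref{finite} for $v$ and $\pi$, and put $\kappa=\cp_w(A,B)$ and $\kappa'=\cp_v(A,B)$.

Let $h$ be the potential of $(A,B)$ in $w$, and let $\phi$ be its potential in the reversal of $v$. Lemma \ref{caplem}(i) gives $D_E(h)\le Rn^2\kappa$, $D_E(\phi)\le Rn^2\kappa'$, and
\[
\kappa-\kappa'=\sum_{x,y}w(x,y)\sum_{i<k}\big(\phi(x)-\phi(x_i)\big)\big(h(x_i)-h(x_{i+1})\big).
\]
Each edge lies on at most $C_R$ of the paths, so the right side is at most
\[
C_Rn^{-2}\big(D_E(\phi)D_E(h)\big)^{1/2}\le C_R\sqrt{\kappa\kappa'}.
\]
Thus $\kappa\le C_R\kappa'\le C_Rn^{-4/3}$, and (\ref{low}) completes the proof.
\end{proof}

\end{document}
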